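# Heads Versus Features: Near-Optimal Size Bounds for Convex Dual-Stack Models with Symmetric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dual-Stack Model of Anh-Nguyen, Huchette and Tjandraatmadja writes the optimal value of a linear program (LP) as a maximum of $P$ heads. Each head is a cost-dependent combination of $K$ shared features of the right-hand side. We determine, up to subpolynomial factors, the worst-case ratio $\alpha$ within which such a model can under-approximate the value function. We consider convex features with nonnegative coefficients, LPs $\min\{\sum_{i\le n}\gamma_i|x_i| \mid Ax=\beta\}$ with positive costs, and sizes $P,K\ge n^5$.

For arbitrary matrices and $K\le e^{n/20}$, the ratio is $\sqrt{1+n/\ln P}$ up to a factor $O(\sqrt{\ln n})$. In the worst case, exponentially many features therefore do little better than $P$ Benders cuts. For totally unimodular matrices, the ratio is $\sqrt{1+n/(\ln P\ln K)}$ up to a factor $n^{o(1)}$. Hence, for fixed $0<a<1/2$, ratio $n^a$ takes size $\exp(n^{1-2a+o(1)})$ in general and $\exp(n^{1/2-a+o(1)})$ under total unimodularity. The lower bounds allow networks of any size inside both stacks. The upper bound for totally unimodular matrices rests on an extension of the localization theorem for electrical flows to all regular matroids.

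## 1 Introduction

The *generalized value function* (GVF) of a matrix $A$ records the optimal value of an LP as a function of its costs $\gamma$ and its right-hand side $\beta$. A surrogate for this function is especially useful in two-stage optimization when it is convex in $\beta$ and never exceeds the true value. It can then replace the second stage and still give a valid dual bound.

Anh-Nguyen, Huchette and Tjandraatmadja [3] prove that every GVF can be written as

$$\max_{p\in[\![P]\!]}F_p(\gamma)^TG(\beta),\qquad F_p(\gamma),\,G(\beta)\in\mathbb R^K. \tag{1}$$

In their construction, $F_p\ge0$ and every coordinate of $G$ is convex. They base the *Dual-Stack Model* (DSM) on this formula, with one neural network for the $F_p$ and another for $G$. Their theorem gives no quantitative bound on $P$ or $K$. This leaves two questions:

- How large must $P$ and $K$ be if we accept an approximation and allow both networks unlimited power?
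- When do shared features improve on simply predicting $P$ Benders cuts for each cost vector?

**Contributions.** We answer both questions in the worst case for LPs with *symmetric costs*, in which a free variable $x_i$ costs $\gamma_i|x_i|$. Examples include weighted $\ell_1$ recourse and transshipment in undirected networks. Throughout, $F_p\ge0$, $G$ is convex, $n$ is the number of variables, and $\alpha$ is the approximation ratio.

1. **A lower bound for general matrices.** For some matrices, every model with $K\le e^{n/20}$ has $\alpha^2\ln P=\Omega(n)$. For $P\ge n^5$, cuts alone match this up to a logarithmic factor. Taking $\alpha=1$ shows that the representation constructed in [3] must have exponential size.
2. **A product lower bound for networks.** For some transshipment networks, $\alpha^2\ln P\ln K=\Omega(n)$. Both lower bounds use only two cost values, whose ratio is $O(\alpha)$.
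3. **A nearly matching construction for every totally unimodular matrix.** For $P,K\ge n^5$, the product bound is attained up to a factor $n^{o(1)}$ in $\alpha$. The guarantee is independent of the range of the costs. This is the main result.
4. **Localization for regular matroids.** Consider the projector onto the row space of a totally unimodular matrix with arbitrarily rescaled columns. Its entrywise absolute value has spectral norm $O(\ln^3n)$.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have full row rank, and write $[\![n]\!]=\{1,\dots,n\}$. For $\gamma>0$, define

$$h_A(\gamma,\beta):=\min\Big\{\sum_i\gamma_i|x_i|\ \Big|\ Ax=\beta\Big\}. \tag{2}$$

This is the GVF of [3] for the matrix $\left(\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right)$, evaluated at costs $(\gamma,\gamma)$ and bounds $(\beta,-\beta)$. Lower bounds for (2) therefore apply in their setting.

A *convex DSM* with $P$ heads and $K$ features is a function $\eta$ of the form (1) in which every $F_p$ is nonnegative and every $G_k:\mathbb R^m\to\mathbb R$ is convex. It has *ratio* $\alpha\ge1$ on $[1,\Delta]^n$ if

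$$h_A(\gamma,\beta)/\alpha\le\eta(\gamma,\beta)\le h_A(\gamma,\beta)\qquad\forall\gamma\in[1,\Delta]^n,\ \beta\in\mathbb R^m.$$

We call the model *neural* if the $F_p$ are continuous and piecewise linear, and each feature is a linear function or the absolute value of one. Both stacks are then ReLU networks [4].

Let $L:=\{A^Ty\mid y\in\mathbb R^m\}$. The dual feasible region of (2) is

$$Q_\gamma:=\{z\in L\mid |z_i|\le\gamma_i\ \forall i\}.$$

For $z=A^Ty$, put $\langle z,\beta\rangle:=y\cdot\beta$. By LP duality, $h_A(\gamma,\beta)=\max_{z\in Q_\gamma}\langle z,\beta\rangle$. Sums of sets are Minkowski sums.

A subspace $L$ is *regular* if it is the row space of a totally unimodular (TU) matrix. We use the following standard facts [13, 19].

- A nonzero vector of $L$ with minimal support is a multiple of a $\{0,\pm1\}$-vector $c$. We call $c$ a *circuit*, and the size of its support its *length*.
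- Every $z\in L$ has a *conformal decomposition*: it is a positive combination of at most $n$ circuits whose nonzero entries have the same signs as those of $z$.
- The space $L[S]$ of vectors of $L$ supported in $S$ is regular in $\mathbb R^S$. Direct sums of regular spaces are regular.

For a matrix $M$, we write $|M|$ for its entrywise absolute value and $\|M\|$ for its spectral norm. The symbols $c_0$ and $C$ denote positive absolute constants.

## 3 Related Work

### 3.1 Lower bounds for convex networks

Hertrich and Loho [10] bound the size of input-convex networks from below by extension complexity. That method gives no superlinear bound for $Q_\gamma$, which has at most $2n$ facets. Hertrich and Stargalla [11] go beyond extension complexity for tropical circuits with scalar multiplication, and Bakaev, Brunck and Yehudayoff [6] study the depth needed to approximate a polytope. These results concern one fixed function. Here any single convex function is a legal feature, and the difficulty lies in sharing features among cost vectors.

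### 3.2 Approximating convex bodies

The closest upper bound is due to Barvinok [7], who approximates any symmetric convex body by a polytope with few vertices. Theorem 2(b) below is a direct consequence. Theorem 3(b) improves on it by a factor of about $\sqrt{\ln K}$ for TU matrices. Houska, Müller and Villanueva [12] construct Minkowski classes that approximate all convex bodies. The product $\ln P\ln K$ resembles the trade-off between proof length and communication in Merlin–Arthur protocols [1], though no communication argument is used here.

### 3.3 Routing and regular matroids

Schild, Rao and Srivastava [17] proved the localization theorem for graphs. Goranci et al. [8] used it to construct oblivious routings with polylogarithmic congestion (see also [15]), and Lemma 8(a) follows their idea. Our extension to regular matroids uses Seymour's decomposition [18]. Hertrich, Kober and Loho [9] combine that decomposition with star–mesh transformations to build arithmetic circuits. Splitting a network into local pieces and a small core is familiar from Mądry [14]. We also use randomized rounding [16] and the girth argument for greedy spanners [2].

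## 4 The Size of a Convex Dual-Stack Model

### 4.1 A Geometric Reformulation

The features of a convex DSM form a fixed dictionary of convex sets, and each head is a Minkowski combination of these sets.

**Proposition 1.** *Let a convex DSM have ratio $\alpha$ on $[1,\Delta]^n$. Then there are nonempty compact convex sets $B_1,\dots,B_K\subset L$ with the following property. For each $\gamma\in[1,\Delta]^n$, there are at most $P$ nonnegative Minkowski combinations $H_p$ of these sets such that*

$$H_p\subset Q_\gamma\subset\alpha\operatorname{conv}\bigcup_pH_p. \tag{3}$$

*Proof.* Put $B_k:=A^T\partial G_k(0)$. We have $\eta(\gamma,0)=0$, and $h_A$ is positively homogeneous in $\beta$. So the directional derivative of $\eta(\gamma,\cdot)$ at $0$ lies between $h_A/\alpha$ and $h_A$. This derivative is the maximum, over the heads active at $0$, of the support functions of $H_p:=\sum_kF_{pk}(\gamma)B_k$. □

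The proof uses the guarantee only near $\beta=0$, and so do our lower bounds.

### 4.2 Two Trade-offs

**Theorem 2. (Arbitrary matrices)** *The following hold for all sufficiently large $n$.*

*(a) There is a matrix with $n$ columns for which every convex DSM with $K\le e^{n/20}$ and ratio $\alpha$ on $[1,C\alpha]^n$ satisfies $\alpha^2\ln P\ge c_0n$.*

*(b) For every matrix with $n$ columns, every $\Delta>1$ and every $P\ge n^5$, some neural convex DSM with at most $P$ heads and $2m$ linear features has ratio $C\sqrt{1+n\ln n/\ln P}$ on $[1,\Delta]^n$.*

Under total unimodularity, heads and features can be exchanged for one another.

**Theorem 3. (Totally unimodular matrices)**

*(a) For all $n,K\ge2$, there is a TU matrix with $n$ columns, arising from a network, for which every convex DSM with $P\ge2$ heads, $K$ features and ratio $\alpha$ on $[1,32\alpha]^n$ satisfies*

$$\alpha^2\ln P\ln K\ge n/320.$$

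*(b) Let $n$ be sufficiently large. For every TU matrix with $n$ columns, every $\Delta>1$ and all $P,K\ge n^5$, some neural convex DSM with at most $P$ heads and $K$ features has ratio*

$$e^{C\sqrt{\ln n\ln\ln n}}\sqrt{1+\frac n{\ln P\ln K}}\qquad\text{on }[1,\Delta]^n.$$

The cost range in the lower bounds is optimal up to a constant, because the single feature $h_A(\mathbf 1,\cdot)$ has ratio $\alpha$ on $[1,\alpha]^n$. Setting $P=K$ in the two theorems gives the following.

**Corollary 4.** *Fix $0<a<1/2$. Consider the least $S$ such that, for every matrix with $n$ columns and every $\Delta$, some convex DSM with $P,K\le S$ has ratio $n^a$ on $[1,\Delta]^n$. Then $\ln S=n^{1-2a+o(1)}$. If only TU matrices are considered, then $\ln S=n^{1/2-a+o(1)}$.*

The lower bounds are proved in Appendix A and the upper bounds in Appendix C.

## 5 Short Circuits and Few Cuts

In the model of Theorem 3(b), one head combines the features $|\langle c,\beta\rangle|$ for short circuits $c$. Every other head is a Benders cut. The following theorem shows that these two ingredients suffice. An *$s$-short zonotope* is a set $\sum_cw_c[-c,c]$ with $w_c\ge0$, where $c$ ranges over circuits of length at most $s$.

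**Theorem 5.** *Let $n$ be sufficiently large, let $L\subset\mathbb R^n$ be regular, let $\gamma>0$, and let $s,q\ge1$ be integers. There are an $s$-short zonotope $Z\subset Q_\gamma$ and a set $N\subset Q_\gamma$ with $|N|\le n^{7q/2}$ such that*

$$Q_\gamma\subset e^{C\sqrt{\ln n\ln\ln n}}\sqrt{1+\frac n{sq}}\ \big(Z+\operatorname{conv}N\big).$$

The idea is easiest to see when $\gamma=\mathbf 1$. We first enclose $Q_\gamma$ in a zonotope of circuits that puts only polylogarithmic load on each coordinate. The long circuits in this zonotope then have total weight about $n/s$. They behave like a cube of dimension $n/s$, which $n^{O(q)}$ points approximate within a factor of about $\sqrt{n/(sq)}$. Unequal costs require a recursion over scales.

The enclosing zonotope comes from the next result, which is proved in Appendix B.

**Theorem 6. (Localization)** *Let $L\subset\mathbb R^n$ be regular, with $n\ge2$, and let $D$ be a positive diagonal matrix. The orthogonal projector $\Pi$ onto $DL$ satisfies*

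$$\big\||\Pi|\big\|\le\Lambda(n):=C\ln^3n.$$

## 6 Conclusion

For symmetric costs, we have determined the worst-case approximation ratio of convex Dual-Stack Models up to subpolynomial factors, in the size ranges of Theorems 2 and 3. At polynomial size the ratio is $n^{1/2+o(1)}$, even on networks. At larger sizes, total unimodularity reduces the logarithm of the required size to roughly its square root.

Two directions remain open. First, our upper bounds count heads and features. They do not bound the size of the network computing $F$, and they do not cover general asymmetric costs. Second, our lower bounds use $F_p\ge0$, the condition that makes every head convex. They do not address signed coefficients.

## A Complete Proofs of the Lower Bounds

In both proofs the columns come in pairs. One column of each pair is *cheap*, with cost $1$, and the other has cost $\Delta$. We choose the cheap columns so that every set in the dictionary is wide along them. We write $\Delta':=\Delta+1$, and we pad with zero columns to reach exactly $n$.

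### A.1 Proof of Theorem 3(a)

Let $s:=\lfloor8\ln K\rfloor+1\le10\ln K$ and $r:=\lfloor n/(2s)\rfloor$. If $r=0$, then $\ln K>n/20$ and the claim holds for any matrix. Otherwise $r\ge n/(4s)$.

The network has $r$ components. Each has two depots and $s$ customers, with an arc from the first depot to each customer and an arc from each customer to the second depot. Let $A$ be the node–arc incidence matrix with one row per component removed. Then $L$ consists of the vectors $(z_{jt0},z_{jt1})_{j\in[\![r]\!],t\in[\![s]\!]}$ for which

$$\phi_j(z):=z_{jt0}+z_{jt1}$$

does not depend on $t$. Set $\Delta=32\alpha$, and take the sets $B_k$ of Proposition 1.

For a compact convex set $B$, let $u_j(B)$ be the maximum minus the minimum of $\phi_j$ on $B$. Define $\omega_{jti}(B)$ in the same way for the coordinate $z_{jti}$. These widths are linear under nonnegative Minkowski combinations, and $\omega_{jt0}+\omega_{jt1}\ge u_j$.

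Fix $j$, and choose the cheap arcs $\tau_{jt}\in\{0,1\}$ independently and uniformly. For each $k$ and $t$, we have $\omega_{jt\tau_{jt}}(B_k)\ge u_j(B_k)/2$ with probability at least $1/2$. By Hoeffding's inequality, this happens for at least $s/4$ values of $t$, except with probability $e^{-s/8}<1/K$. So for each $j$ we can fix the cheap arcs such that

$$\sum_t\omega_{jt\tau_{jt}}(B_k)\ge\frac s8\,u_j(B_k)\qquad\forall k.$$

By linearity, each $H_p$ for the resulting cost vector $\gamma$ satisfies the same inequality. Since $H_p\subset Q_\gamma$, its cheap widths are at most $2$. Hence $u_j(H_p)\le16$.

Now $\phi(Q_\gamma)=[-\Delta',\Delta']^r$, and each $\phi(H_p)$ lies within $\ell_\infty$-distance $16$ of a point $v_p$ of this cube. For uniform $\varepsilon\in\{\pm1\}^r$, inclusion (3) gives

$$\Delta'r\le\alpha\big(16r+\mathbb E\max_p\varepsilon\cdot v_p\big)\le\alpha\big(16r+\Delta'\sqrt{2r\ln P}\big).$$

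Since $16\alpha\le\Delta'/2$, we obtain $\alpha^2\ln P\ge r/8\ge n/(320\ln K)$. □

### A.2 Proof of Theorem 2(a)

Let $s:=\lfloor n/2\rfloor$ and $d:=\lfloor s/8\rfloor$.

**Claim.** *There are an absolute constant $\rho>0$ and a $d$-dimensional subspace $W\subset\mathbb R^s$ such that $\|v_I\|_2\ge\rho\|v\|_2$ for all $v\in W$ and all $I\subset[\![s]\!]$ with $|I|\ge s/4$.*

This is a standard net argument. Let $X$ be an $s\times d$ standard Gaussian matrix. For a fixed unit vector $x$ and a fixed $I$, the probability that $\|(Xx)_I\|_2\le4\epsilon\sqrt s$ is at most $(C\epsilon)^{s/4}$. Take a union bound over at most $2^s$ sets $I$ and an $\epsilon$-net of size $(3/\epsilon)^d$. For a small constant $\epsilon$, the total probability tends to zero. Also $\|X\|\le3\sqrt s$ with probability tending to one. Then $\|(Xx)_I\|_2\ge\epsilon\sqrt s$ for all unit $x$ and all such $I$. The range of $X$ proves the claim with $\rho=\epsilon/3$.

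For $z=(z_{t0},z_{t1})_{t\in[\![s]\!]}$, put $\phi(z):=(z_{t0}+z_{t1})_t$. Let the rows of $A$ be a basis of $L:=\{z\mid\phi(z)\in W\}$. For a standard Gaussian $g\in\mathbb R^s$ and $\tau\in\{0,1\}^s$, define

$$\omega(B):=\mathbb E\max_{z\in B}g\cdot\phi(z),\qquad\omega_\tau(B):=\mathbb E\max_{z\in B}\sum_tg_tz_{t\tau_t}.$$

Both are linear under nonnegative Minkowski combinations. Suppose that $\tau$ and $\tau'$ differ on a set $I$ with $|I|\ge s/4$. Then

$$\rho\,\omega(B)\le\mathbb E\max_{z\in B}\sum_{t\in I}g_t\phi_t(z)\le\omega_\tau(B)+\omega_{\tau'}(B). \tag{4}$$

The first inequality follows from the claim and the Sudakov–Fernique comparison [5]. For the second, write $\phi_t(z)=z_{t\tau_t}+z_{t\tau'_t}$ on $I$, and restore the coordinates outside $I$ by Jensen's inequality.

A greedy choice, together with Hoeffding's bound on the size of a Hamming ball, gives at least $e^{s/8}>K$ strings at pairwise distance at least $s/4$. By (4), each $B_k$ satisfies $\omega_\tau(B_k)<\rho\,\omega(B_k)/2$ for at most one of them. So some $\tau$ has $\omega(B_k)\le2\omega_\tau(B_k)/\rho$ for all $k$. Make the columns $(t,\tau_t)$ cheap. Then

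$$\omega(H_p)\le\frac2\rho\,\omega_\tau(H_p)\le\frac{2s}\rho.$$

We have $\phi(Q_\gamma)=W\cap[-\Delta',\Delta']^s$. By Vaaler's theorem [20], this section has volume at least $(2\Delta')^d$. Urysohn's inequality says that the ball minimizes mean width for a given volume [5], so $\omega(Q_\gamma)\ge c_1\Delta's$ for an absolute $c_1>0$.

Each function $g\mapsto\max_{z\in H_p}g\cdot\phi(z)$ is $\Delta'\sqrt s$-Lipschitz. Gaussian concentration and (3) therefore give

$$c_1\Delta's\le\alpha\big(2s/\rho+\Delta'\sqrt{2s\ln P}\big).$$

If $\Delta\ge4\alpha/(c_1\rho)$, it follows that $\alpha^2\ln P\ge c_1^2s/8$. □

## B Complete Proof of the Localization Theorem

A *configuration* is a finite family $E$ of real vectors $a_i$ with a regular matroid, together with weights $w_i\ge0$. We require that $M:=\sum_iw_ia_ia_i^T$ be positive definite on the span $U$ of $E$. The *projector* of the configuration has entries

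$$\Pi_{ij}=\sqrt{w_iw_j}\,a_i^TM^{-1}a_j.$$

The matrix in Theorem 6 has this form. Call a configuration *basic* if its matroid is graphic or cographic, or if $\dim U\le5$. Real representations of a regular matroid are unique up to linear isomorphism and rescaling of the vectors [13]. We use two further known results.

**Fact 1** ([17]). *For a positively weighted graph on $\nu$ vertices, the projector of its incidence vectors satisfies $\||\Pi|\|=O(\ln^2\nu)$.*

It follows that a basic configuration with at most $3n$ vectors has $\||\Pi|\|=O(\ln^2n)$. Indeed, in the cographic case $I-\Pi$ is the projector of a graph. Zero weights are handled by continuity. If $\dim U\le5$, the Frobenius norm of $\Pi$ is at most $\sqrt5$.

**Fact 2** ([18]). *If $E$ is not basic, there are proper subspaces $U_1,U_2$ of $U$ such that $E\subset U_1\cup U_2$ and $V:=U_1\cap U_2$ has dimension $d\le2$. Moreover, $V$ contains a set $T$ of $2^d-1$ nonzero, pairwise nonparallel vectors such that both families $(E\cap U_i)\cup T$ have regular matroids.*

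This is Seymour's theorem in geometric form. The simplification of the matroid is a $(d+1)$-sum of two regular matroids, with at least $2^d$ elements on each side. In a simple binary matroid, such a side has rank greater than $d$. Gluing real representations of the two summands along their common elements $T$ represents the sum. Uniqueness of representations transfers the resulting subspaces to $E$.

### B.1 Lemma 7

One side of the decomposition can be replaced by at most three vectors.

**Lemma 7.** *In the setting of Fact 2, partition $E$ into $X\subset U_1$ and $Y\subset U_2$. There are nonnegative weights on $T$ such that $Y\cup T$ is a configuration spanning $U_2$, and its projector $\Pi'$ satisfies*

$$\Pi_{YY}=\Pi'_{YY},\qquad\Pi_{XY}=W\,\Pi'_{TY}\quad\text{for some }W\text{ with }\|W\|\le1.$$

*Proof.* Write $U_1=V\oplus V'$, and $a_i=(v_i,b_i)$ for $i\in X$. Since $M$ is positive definite, the vectors $b_i$ of positive weight span $V'$. Regard $M$ as a quadratic form on linear functionals, and minimize it over all functionals with a given restriction to $U_2$. The result is the positive definite form $M'=\sum_{i\in Y}w_ia_ia_i^T+\Sigma$, where

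$$\Sigma(\xi)=\min_\zeta\sum_{i\in X}w_i(v_i\cdot\xi+b_i\cdot\zeta)^2$$

depends only on the restriction $\xi$ to $V$. This is a Schur complement, so $a^TM^{-1}a'=a^TM'^{-1}a'$ for all $a,a'\in U_2$.

We claim that $\Sigma$ is a nonnegative combination of the forms $vv^T$ with $v\in T$. This is clear for $d\le1$, so let $d=2$. The least-squares residual $\Sigma(\xi)$ is a ratio of Gram determinants whose denominator does not depend on $\xi$. By the Cauchy–Binet formula, it is a nonnegative combination of the squares $(v_I\cdot\xi)^2$. Here $I\subset X$ has $\dim V'+1$ elements, and cofactor expansion gives

$$v_I=\sum_{i\in I}\pm\det(b_{I\setminus i})\,a_i\in V.$$

Suppose $v_I\ne0$, and choose $i$ with $\det(b_{I\setminus i})\ne0$. Contracting $I\setminus i$ in $X\cup T$ leaves a rank-two family that contains $T$ and a nonzero multiple of $v_I$. A regular matroid of rank two has at most three parallel classes. So $v_I$ is parallel to a vector of $T$, which proves the claim.

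The claim supplies the weights on $T$ and gives $\Pi_{YY}=\Pi'_{YY}$. Since both matrices are projectors,

$$\Pi_{XY}^T\Pi_{XY}=\Pi_{YY}-\Pi_{YY}^2=\Pi_{TY}'^{\,T}\Pi'_{TY}.$$

Hence $\Pi_{XY}=W\Pi'_{TY}$ for a partial isometry $W$. □

### B.2 Proof of Theorem 6

Fix $S\subset[\![n]\!]$ with $|S|\ge2$. We will partition $S$ into groups $S_g$ of size at most $|S|/2$ such that

$$\big\||\Pi_{SS}|\big\|\le\max_g\big\||\Pi_{S_gS_g}|\big\|+O(\ln^2n). \tag{5}$$

Applying (5) to depth $\log_2n$ proves the theorem.

We maintain a current configuration with projector $\Pi'$, partitioned into at most $n$ blocks $E_g$. Each block is empty, is a single vector, or consists of three pairwise nonparallel vectors in a plane. Each block carries a possibly empty group $S_g$ and a matrix $W_g$ with $\|W_g\|\le1$. The groups partition $S$, and

$$\Pi_{S_gS_h}=W_g\,\Pi'_{E_gE_h}W_h^T\qquad\forall g\ne h. \tag{6}$$

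Initially, $E_i=\{a_i\}$ and $S_i=\{i\}\cap S$.

Suppose the current configuration is not basic, and apply Fact 2. Every block lies inside $U_1$ or inside $U_2$, because any two vectors of a triple span the third. Assign each block to such a side. After exchanging the sides if necessary, the blocks assigned to $U_1$ carry at most half of $S$.

Use Lemma 7 to replace these blocks by the single block $T$. Merge their groups, and give the new block the matrix $\operatorname{diag}(W_g)\,W$. This preserves (6) and the bound on group sizes. The dimension strictly decreases, so we eventually reach a basic configuration with at most $3n$ vectors.

Each $W_g$ has at most three columns, so $\||W_g|\|\le\|W_g\|_F\le\sqrt3$. By (6), the part of $|\Pi_{SS}|$ outside the diagonal blocks is entrywise at most

$$\operatorname{diag}(|W_g|)\ |\Pi'|\ \operatorname{diag}(|W_g|)^T.$$

By Fact 1, its norm is at most $3\||\Pi'|\|=O(\ln^2n)$. This proves (5). □

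## C Complete Proofs of the Upper Bounds

In Sections C.1–C.5, $L\subset\mathbb R^n$ is regular and $\Lambda=\Lambda(n)$. We may assume $\Lambda\ge1$.

### C.1 Lemma 8

Localization gives a projection with small load and a bound on the girth.

**Lemma 8.** *(a) For every $\gamma>0$, there is a linear map $R:\mathbb R^n\to L$ that is the identity on $L$ and satisfies $\sum_j|R_{ij}|\gamma_j\le\Lambda\gamma_i$ for all $i$.*

*(b) If every circuit of $L$ has length at least $g$, then $\dim L\le\Lambda n/g$.*

*Proof.* (a) Let $L':=\operatorname{diag}(\gamma)^{-1}L$. It suffices to find a projection onto $L'$ whose absolute row sums are at most $\Lambda$. Given a probability vector $\pi$, put $d_i:=\pi_i+\epsilon$ and $D:=\operatorname{diag}(d)$. Let $\Pi$ be the orthogonal projector onto $D^{1/2}L'$. Then $R:=D^{-1/2}\Pi D^{1/2}$ is a projection onto $L'$, and

$$\sum_i\pi_i\sum_j|R_{ij}|\le\sum_{i,j}\sqrt{d_id_j}\,|\Pi_{ij}|\le\Lambda(1+n\epsilon).$$

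The left side is linear in $\pi$ and convex in $R$, and the projections onto $L'$ form an affine space. Let $\epsilon\to0$ and apply the minimax theorem. The infimum of the largest absolute row sum is at most $\Lambda$, and it is attained.

(b) Conformal decomposition gives $\|z\|_1\ge g\|z\|_\infty$ for all $z\in L$. Apply this to the columns of the orthogonal projector $\Pi$ onto $L$:

$$g\dim L=g\sum_j\Pi_{jj}\le\sum_{i,j}|\Pi_{ij}|\le\Lambda n.\qquad\square$$

### C.2 Lemma 9

The next lemma replaces long circuits by few points. Define

$$b:=\lceil3\log_2n\rceil+12,\qquad\theta:=b\sqrt{1+\frac{2bn}{sq}}.$$

**Lemma 9.** *Let $Y=\sum_cw_c[-c,c]$ have at most $n^2$ terms, where $w_c\ge0$ and each $c\in\{0,\pm1\}^n$ has more than $s$ nonzero entries. Suppose $\sum_cw_c|c_i|\le1$ for all $i$. Then $Y\subset\theta\operatorname{conv}N$ for some symmetric set $N\subset[-1,1]^n$ with $|N|\le n^2(4bn)^q$.*

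*Proof.* Take $\lceil n^2w_c\rceil$ copies of each $c$. Each coordinate lies in the support of at most $2n^2$ copies. Color the copies independently and uniformly with $n^2$ colors. A given coordinate lies in at least $b$ copies of a given color with probability at most $2^{-b}$, by the Chernoff bound. So we can fix a coloring in which this never happens. Counting incidences shows that each color class then has at most $bn/s$ members.

Let $Y_a$ be the sum of the segments $[-c,c]$ over the copies of color $a$. Then

$$Y_a\subset[-b,b]^n,\qquad Y\subset n^{-2}\sum_aY_a\subset\operatorname{conv}\bigcup_aY_a.$$

Let $u\ge1$ be the least power of two with $qu\ge bn/s$. Each $Y_a$ is a linear image of $([-1,1]^u)^q$. Let $\mathcal H$ consist of the rows of a $u\times u$ Hadamard matrix and their negatives. Expanding a vector in these rows and applying Cauchy–Schwarz gives $[-1,1]^u\subset\sqrt u\operatorname{conv}\mathcal H$.

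Thus $Y_a\subset\sqrt u\operatorname{conv}N_a$, where $N_a\subset Y_a$ is the image of $\mathcal H^q$. Take $N:=b^{-1}\bigcup_aN_a$. The stated bounds follow from $u\le1+2bn/(sq)$ and $2u\le4bn$. □

### C.3 Lemma 10

We now treat costs in a bounded range.

**Lemma 10.** *Let $\gamma\in[1,\Delta]^n$, and let $\ell\ge1$ be an integer. There are an $s$-short zonotope $Z\subset Q_\gamma$ and a set $N\subset Q_\gamma$ with $|N|\le\ell n^2(4bn)^q$ such that*

$$Q_\gamma\subset\ell\Lambda^{2\ell}\Delta^{1/\ell}\theta\,(Z+\operatorname{conv}N).$$

*Proof.* For $0\le j\le\ell$, put

$$t_j:=\Delta^{1-j/\ell},\qquad\gamma^j_i:=\min(\gamma_i,t_j),\qquad Q_j:=Q_{\gamma^j}.$$

Thus $Q_j\subset Q_0=Q_\gamma$. Let $R_j$ be the map of Lemma 8(a) for $\gamma^j$. It sends the box $\{x\mid|x_i|\le\gamma_i^j\ \forall i\}$ into $\Lambda Q_j$.

Fix $j<\ell$, and decompose each of the $n$ vectors $\gamma_i^jR_je_i$ conformally. Since $R_j$ is the identity on $L$, we obtain

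$$Q_j\subset\sum_cw_c[-c,c],\qquad\sum_cw_c|c_i|\le\Lambda\gamma_i^j\quad\forall i,$$

with at most $n^2$ circuits. Split this zonotope as $Z_j+Y_j$, where $Z_j$ collects the circuits of length at most $s$. Both parts lie in $\Lambda Q_j$. Lemma 9, applied to $Y_j/(\Lambda t_j)$, gives a symmetric set $N'_j\subset[-1,1]^n$ with $Y_j\subset\Lambda t_j\theta\operatorname{conv}N'_j$.

After scaling by $t_j$, these points may violate the small capacities. We repair them with the next projection. Let $\chi$ be the coordinate projection onto $\{i\mid\gamma_i\ge t_{j+1}\}$, and put

$$N_j:=\frac{t_{j+1}}\Lambda\,R_{j+1}\chi N'_j\subset Q_{j+1}.$$

Every $z\in Y_j$ belongs to $L$, so

$$z=R_{j+1}\chi z+R_{j+1}(I-\chi)z.$$

The first term lies in $\Lambda^2\Delta^{1/\ell}\theta\operatorname{conv}N_j$. On the coordinates kept by $I-\chi$, we have $|z_i|\le\Lambda\gamma_i=\Lambda\gamma_i^{j+1}$. So the second term lies in $\Lambda^2Q_{j+1}$. Therefore

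$$Q_j\subset Z_j+\Lambda^2\Delta^{1/\ell}\theta\operatorname{conv}N_j+\Lambda^2Q_{j+1}.$$

For $j=\ell-1$ the last summand can be omitted, because $t_\ell=1$ and so $\chi=I$. Iterate the inclusion, and take $Z:=(\ell\Lambda)^{-1}\sum_jZ_j$ and $N:=\bigcup_jN_j$. □

### C.4 Lemma 11

Arbitrary costs reduce to a polynomial range, at the price of a polylogarithmic factor in the number of coordinates.

**Lemma 11.** *For every $\gamma>0$, there are finitely many vectors $\gamma^e\ge0$, with supports $S_e$, such that:*

1. *$\sum_e|S_e|\le2\Lambda n(1+\ln n)$;*
2. *the nonzero entries of each $\gamma^e$ are within a factor $8n^4$ of one another;*
3. *$\frac12Q_\gamma\subset\sum_eQ_{\gamma^e}\subset3Q_\gamma$.*

*Proof.* Order the coordinates so that $\gamma_1\ge\dots\ge\gamma_n$. Let $J$ be the set of indices that occur as the last nonzero position of a circuit. By conformal decomposition, the last nonzero position of every nonzero vector of $L$ lies in $J$. Hence $|J|=\dim L$. For $j\in J$, let $c^j$ be a shortest circuit whose last position is $j$.

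Fix $g\ge1$, and obtain $S$ from $[\![n]\!]$ by deleting every $j\in J$ for which $c^j$ has length less than $g$. All circuits of $L[S]$ have length at least $g$. Also, $\dim L[S]$ is at least the number of undeleted elements of $J$. By Lemma 8(b), at most $\Lambda n/g$ of the circuits $c^j$ have length at least $g$. Summing over $g$, their total length is at most $\Lambda n(1+\ln n)$.

Put $\Gamma:=8n^2$, and call $\lfloor\log_\Gamma\gamma_i\rfloor$ the *level* of $i$. For each level $e$ that occurs, let $S_e$ be the union of the supports of the $c^j$ with $j$ at level $e$ or $e+1$. Define

$$\gamma^e_i:=\min(\gamma_i,\,n^2\Gamma^{e+1})\quad\text{for }i\in S_e,$$

and $\gamma^e_i:=0$ otherwise. Each $c^j$ is used at most twice, which proves property 1. Every element of $S_e$ has level at least $e$, which proves property 2.

For a coordinate $i$ at level $f$, we have

$$\sum_{e\le f-2}n^2\Gamma^{e+1}\le\gamma_i/4. \tag{7}$$

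Hence $\sum_e\gamma_i^e\le3\gamma_i$, which is the second inclusion in property 3.

For the first inclusion, decompose $z\in Q_\gamma$ conformally. Let $z^e$ be the sum of the terms whose last position has level $e$. Then $z^e\in Q_\gamma$. Each of its at most $n$ coefficients is below $\Gamma^{e+1}$, so $\|z^e\|_\infty\le n\Gamma^{e+1}$.

Eliminate the entries of $z^e$ at levels $e$ and $e+1$, from the last position backwards, using the circuits $c^j$. This produces $y^e\in L[S_e]$ such that $z^e-y^e$ is supported on levels at least $e+2$. From a conformal decomposition of $y^e$, discard the circuits that avoid levels $e$ and $e+1$. This preserves the property just stated. Each remaining coefficient is at most $\|z^e\|_\infty$, so $\|y^e\|_\infty\le n^2\Gamma^{e+1}$.

The vector $y^e$ agrees with $z^e$ at levels $e$ and $e+1$, and $n^2\Gamma^{e+1}\le\gamma_i$ at higher levels. So $y^e\in Q_{\gamma^e}$. By (7), $\sum_e(z^e-y^e)\in\frac12Q_\gamma$. We have shown that

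$$Q_\gamma\subset\sum_eQ_{\gamma^e}+\tfrac12Q_\gamma.$$

Subtracting support functions finishes the proof. □

### C.5 Proof of Theorem 5

Take the vectors of Lemma 11, discarding any that are zero, and let $\mu_e$ be the least nonzero entry of $\gamma^e$. Form the regular space $\tilde L:=\bigoplus_eL[S_e]$, with capacities $\gamma^e/\mu_e$ on block $e$. These capacities lie in $[1,8n^4]$. After padding with zero coordinates, $\tilde L$ has $\tilde n$ coordinates, where $n\le\tilde n=O(n\ln^4n)$.

Let $\tilde Q$ be the resulting dual region. The map

$$(u^e)_e\mapsto\tfrac13\sum_e\mu_eu^e$$

sends $\tilde Q$ onto a set between $\frac16Q_\gamma$ and $Q_\gamma$. It sends each circuit to a multiple of a circuit of the same length.

Apply Lemma 10 to $\tilde Q$ with $\ell=\lceil\sqrt{\ln n/\ln\ln n}\rceil$, and take images under this map. With $b$ and $\theta$ evaluated at $\tilde n$, the approximation factor is

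$$6\ell\,\Lambda(\tilde n)^{2\ell}(8n^4)^{1/\ell}\,\theta\le e^{C\sqrt{\ln n\ln\ln n}}\sqrt{1+\frac n{sq}}.$$

The number of points is at most $\ell\tilde n^2(4b\tilde n)^q$, which is at most $n^{7q/2}$ for large $n$. □

### C.6 Lemma 12

The constructions so far treat one cost vector at a time. Interpolation turns them into a neural model. In this lemma $A$ is arbitrary.

**Lemma 12.** *Fix convex features $G$. Suppose that for every $\gamma>0$ there are vectors $f^\gamma_1,\dots,f^\gamma_p\ge0$ with*

$$h_A(\gamma,\cdot)/\alpha\le\max_i(f_i^\gamma)^TG\le h_A(\gamma,\cdot).$$

*Then for every $\Delta>1$, some convex DSM with features $G$, $(n+1)p$ heads and continuous piecewise linear coefficients has ratio $4\alpha$ on $[1,\Delta]^n$.*

*Proof.* Triangulate $[1,\Delta]^n$ into simplices of $\ell_\infty$-diameter at most $1$. After a barycentric subdivision, we can color the vertices with $n+1$ colors so that no simplex repeats a color. Let $\lambda_v$ be the piecewise linear hat function of the vertex $v$. For each color $a$ and each $i\in[\![p]\!]$, define

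$$F_{a,i}(\gamma):=\frac12\sum_{v\text{ of color }a}\min\{1,(n+1)\lambda_v(\gamma)\}\,f_i^v.$$

At most one term of this sum is nonzero. If $\lambda_v(\gamma)>0$, then $v/2\le\gamma\le2v$. Since $h_A$ is nonnegative, and is monotone and homogeneous in $\gamma$, every head is at most $h_A(\gamma,\cdot)$. Some vertex has $\lambda_v(\gamma)\ge1/(n+1)$. The maximum of its heads is at least $h_A(v,\cdot)/(2\alpha)\ge h_A(\gamma,\cdot)/(4\alpha)$. □

### C.7 Proofs of Theorems 3(b) and 2(b)

*Proof of Theorem 3(b).* Put

$$s:=\lfloor\ln K/\ln n\rfloor-1,\qquad q:=\lfloor\ln P/(5\ln n)\rfloor.$$

Use the features $\pm\beta_1,\dots,\pm\beta_m$, together with $|\langle c,\beta\rangle|$ for all circuits $c$ of length at most $s$. A circuit is determined up to sign by its support, so there are at most $2n+n^s\le K$ features.

Fix $\gamma$, and take $Z$ and $N$ from Theorem 5. The support function of $Z$ is a nonnegative combination of the features. So is $\langle z,\beta\rangle$ for each $z\in N$. The maximum of these $|N|+1$ functions is at most $h_A(\gamma,\cdot)$, and it is at least half the support function of $Z+\operatorname{conv}N$.

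Lemma 12 now gives a neural model with at most $(n+1)(n^{7q/2}+1)\le n^{5q}\le P$ heads. Its ratio is at most eight times the factor in Theorem 5. Finally, $sq\ge\ln P\ln K/(20\ln^2n)$, and the logarithmic loss is absorbed by increasing $C$. □

*Proof of Theorem 2(b).* We use the following consequence of [7, Theorem 1.1]. If $\tau^q\ge6\binom{m+q}q^{1/2}$, then every symmetric convex body $Q\subset\mathbb R^m$ contains a polytope $Q'$ with at most $8\binom{m+q}q$ vertices such that $Q\subset\tau Q'$.

Take $q:=\min\{n,\lfloor\ln P/(5\ln n)\rfloor\}$. Since $\binom{m+q}q\le(2en/q)^q$, we may take $\tau:=6\sqrt{2en/q}$. Apply the result to $Q_\gamma$. Each vertex $z$ of $Q'$ gives a head $\langle z,\beta\rangle$ over the features $\pm\beta_i$. Lemma 12 yields a neural model with at most $8(n+1)^{q+1}\le P$ heads and ratio $4\tau\le C\sqrt{1+n\ln n/\ln P}$. □
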